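# A sharp threshold for GMRES with the generalized shift-HSS preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized shift-HSS (SFHSS) preconditioner for nonsymmetric saddle point systems has two parameters $\alpha,\beta>0$. We determine when it makes GMRES converge at a rate independent of the dimension and of the constraint matrix. The (1,1)-block $A$ ranges over all matrices for which the symmetric parts of $A$ and $A^{-1}$ are at least $\mu I$ and $L^{-1}I$, and residuals are measured in the norm defined by the shifts. Such a rate exists for all $\mu,L$ if and only if $\alpha\beta\ge1$. If $\alpha\beta<1$ and both $\kappa=L/\mu$ and $L/\alpha$ are large, GMRES can stagnate for arbitrarily many steps on uniformly conditioned problems. For $\alpha=2\sqrt{\mu L}$, fixed $\alpha\beta>1$ and large $\kappa$, the worst-case asymptotic number of steps per digit has exact order $\kappa^{\pi/(4\arccos(1/\sqrt{\alpha\beta}))}$. At $\alpha\beta=1$ its logarithm has order $\kappa^{1/8}$. The best order attainable by choosing $\alpha,\beta$ from $\mu,L$ is $\sqrt\kappa\log\kappa$.

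**Keywords:** saddle point problem; shift-HSS preconditioner; GMRES; stagnation; harmonic measure

**Mathematics Subject Classification:** 65F08, 65F10

## 1. Introduction

We study linear systems with the saddle point matrix

$$\mathcal A=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix},\tag{1.1}$$

where $B\in\mathbb R^{n\times m}$ has full column rank and $A=H+S\in\mathbb R^{n\times n}$, with $H$ symmetric positive definite and $S$ skew-symmetric. Linearized incompressible flow is a standard source of such systems [1].

The HSS iteration [2] and the shift-splitting iterations [3–5] converge for all positive shifts. Huang [6] combined the two ideas in the SFHSS preconditioner

$$\mathcal P=\frac14\begin{pmatrix}\frac1\alpha(\alpha I+2H)(\alpha I+2S)&2B\\-2B^T&\beta B^TB\end{pmatrix}.\tag{1.2}$$

The convergence theorem of [6] concerns the stationary iteration and imposes problem-dependent lower bounds on $\alpha$ and $\beta$. The experiments there use GMRES [7], and the advice is to take $\beta$ near zero. This leaves a question: for which parameters is (1.2) a reliable preconditioner for GMRES, whatever the constraints and the size of the problem?

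Besides [6], the closest work is that of Zhang, Ren and Zhou [8], who studied the invertibility of an HSS-based constraint preconditioner and the associated iteration. Chen and Greif [9] used the spectral sets of [10] to obtain sufficient conditions for dimension-independent GMRES convergence with other block preconditioners, when the skew-symmetric part is small. Bounds from the field of values alone, including the sharp Crouzeix inequality [11, 12], cannot answer our question. For every $\alpha,\beta$, the convex hull of the spectrum of $\mathcal P^{-1}\mathcal A$ can contain the origin (Remark 3.1).

We show that the answer depends on the product $\alpha\beta$, with threshold $\alpha\beta=1$ (Theorem 4.1). For $2\mu\le\alpha\le2L$ and large $\kappa$, we find the exact order of the worst-case cost above the threshold, and the exact order of its logarithm at the threshold (Theorem 4.2). We then optimize over both parameters (Theorem 4.3). The passage from spectral regions to convergence rates is classical potential theory [13], and our direct sums follow the worst-case analysis of GMRES for normal matrices [14]. The new ingredients are the identity (3.2) and a family of $2\times2$ blocks showing that its consequences are sharp.

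Section 2 defines the worst-case rate. Section 3 locates the spectrum, Section 4 proves the convergence theorems, and Section 5 gives examples.

## 2. The SFHSS preconditioner and its worst-case rate

For $0<\mu\le L$, let $\mathcal C(\mu,L)$ consist of all problems (1.1), of any size and with any $B$, such that

$$H\succeq\mu I,\qquad H+S^TH^{-1}S\preceq LI.\tag{2.1}$$

The second condition says that the symmetric part of $A^{-1}$ is at least $L^{-1}I$. These two bounds are the usual data in field-of-values analysis [15]. Put $\kappa=L/\mu$. We allow $0\le m\le n$. The class is closed under direct sums, so any example can be padded to have $1\le m\ll n$.

Apply full GMRES to $\mathcal P^{-1}\mathcal A$ in the norm

$$\|(u,v)\|^2=\|u\|_2^2+\tfrac\beta\alpha\|Bv\|_2^2.\tag{2.2}$$

Let $\rho_k$ be the supremum of the relative residual after $k$ steps, over $\mathcal C(\mu,L)$ and all real initial residuals. Restarting shows that $\rho_{k+l}\le\rho_k\rho_l$. We may therefore define $N=N(\mu,L;\alpha,\beta)\in[0,\infty]$ by

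$$e^{-1/N}=\lim_{k\to\infty}\rho_k^{1/k}=\inf_{k\ge1}\rho_k^{1/k}.$$

Thus $N\log10$ is the worst-case asymptotic number of steps per digit. If $\mathcal P$ is singular for some problem in the class, we set $N=\infty$.

Introduce

$$a=\frac{2\mu}\alpha,\qquad b=\frac{2L}\alpha,\qquad c=\frac1{\sqrt{\alpha\beta}},\qquad Q=B(B^TB)^{-1/2}.$$

From here to the end of Section 4, $H$ and $S$ denote the scaled matrices $2H/\alpha$ and $2S/\alpha$. They satisfy (2.1) with $a,b$ in place of $\mu,L$. Define

$$T(z)=H+S+z(I+HS),\qquad \mathcal F(z)=\begin{pmatrix}T(z)&2cQ\\-2cQ^*&zI\end{pmatrix}.$$

With $D=\operatorname{diag}\big(I,(\beta B^TB/\alpha)^{1/2}\big)$ we have $\mathcal A=\frac\alpha2D\mathcal F(0)D$ and $\mathcal P=\frac\alpha4D\mathcal F(1)D$. Our iteration is therefore Euclidean GMRES for $\mathcal K=2\mathcal F(1)^{-1}\mathcal F(0)$, and

$$\mathcal F(1)^{-1}\mathcal F(z)=\frac{1-z}2\big(\mathcal K-\eta(z)I\big),\qquad \eta(z)=\frac{2z}{z-1}.\tag{2.3}$$

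Replacing (2.2) by the Euclidean norm multiplies our upper bounds on residuals by at most $\operatorname{cond}(D)$. All our examples can be taken with $D=I$.

We also admit complex problems, with $H$ Hermitian, $S$ skew-Hermitian and $Q^*Q=I$. Identifying $\mathbb C$ with $\mathbb R^2$ turns each of them into a real problem in the class. Set

$$\Sigma=\{z\in\mathbb C:\mathcal F(z)\text{ is singular for some such problem}\}.$$

Suppose that $z_1,\dots,z_J\in\Sigma$ arise from problems with nonsingular preconditioners, and let $w_j\ge0$ have sum one. Form the direct sum of these problems. As initial residual, take the corresponding unit eigenvectors multiplied by $\sqrt{w_j}$. The squared residual after $k$ steps is then

$$\min_{p\in\pi_k}\sum_jw_j|p(\eta(z_j))|^2,\tag{2.4}$$

where $\pi_k$ is the set of real polynomials of degree at most $k$ with $p(0)=1$.

Throughout, $z=re^{i\vartheta}$. The constants in $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless a dependence is stated.

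## 3. The spectral properties of the preconditioned matrix

We first find regions that contain no spectrum.

**Lemma 3.1.** Let $c\le1$, and put $\Pi=2+b+1/a+1/c$ and $r_0=\frac18\min\{1,a,c^2/b\}$. There are absolute constants $C,\delta_0>0$ such that $\|\mathcal F(z)^{-1}\|\le\Pi^C$ for every problem in the class, whenever $r\le2$ and one of the following holds:

(i) $r\le r_0$;

(ii) $r\le1/(2b)$ and $\cos\vartheta\ge0$;

(iii) $\cos\vartheta\ge c$;

(iv) $c=1$ and $1-\cos\vartheta\le\delta(r):=\delta_0\max\big\{(1+br)^{-1},\ \min\{1,\sqrt{r(a+r)}\}\big\}$.

*Proof.* Let $\|u\|^2+\|v\|^2=1$ and

$$T(z)u+2cQv=f,\qquad -2cQ^*u+zv=g,\tag{3.1}$$

where $e=\|(f,g)\|_2\le1$. Write $\mathcal E$ for any quantity of modulus at most $\Pi^Ce$, with $C$ allowed to change from line to line. It suffices to prove $1\le\mathcal E$.

Put $U^2=u^*Hu$. By (2.1), $H\preceq bI$ and $\|SH^{-1/2}\|^2=\|H^{-1/2}S\|^2\le b$. Hence $\|Hu\|$ and $\|Su\|$ are at most $\sqrt b\,U$.

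*Cases (i) and (ii).* Here $rb\le\frac12$. Multiply (3.1) by $u^*$ and $v^*$, add, and take real parts. Since $|u^*HSu|\le bU^2$, we get $\frac12U^2+r\cos\vartheta\le e$. The first equation also gives

$$2c\|v\|\le\tfrac52\sqrt b\,U+r\|u\|+e.$$

In case (ii), $U^2\le2e$, so $\|u\|^2+\|v\|^2\le\mathcal E$. In case (i), $U^2\le2r+2e$ and $r\|u\|\le\frac12\sqrt b\,U$. Therefore

$$1\le\Big(\frac1a+\frac{9b}{4c^2}\Big)U^2+\mathcal E\le\frac{13}{16}+\mathcal E .$$

*An identity.* We may now assume $r\ge r_0$, so that $1/r\le\Pi^C$. Put

$$y=u+zSu,\qquad d=e^{i\vartheta}Su+Qv,\qquad V=\|Su\|^2+\|v\|^2.$$

The first equation of (3.1) reads $Hy+Su+zu+2cQv=f$. We multiply it by $y^*$. Skewness of $S$ and the second equation give

$$\Re\,y^*(Su+zu)=r\cos\vartheta\,(\|Su\|^2+\|u\|^2),$$

$$2c\,\Re\,y^*Qv=r\cos\vartheta\,\|v\|^2-\Re\,g^*v+cr(\|d\|^2-V).$$

Consequently

$$y^*Hy+r\cos\vartheta\,\|u\|^2+cr\|d\|^2+r(\cos\vartheta-c)V=\Re(y^*f+g^*v).\tag{3.2}$$

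*Case (iii).* All terms on the left of (3.2) are nonnegative, so $\|u\|^2\le\mathcal E$. The second equation of (3.1) then gives $\|v\|^2\le\mathcal E$.

*Case (iv).* Take $\delta_0$ small enough to force $|\vartheta|\le\pi/6$. By (3.2),

$$W:=r^{-1}y^*Hy+\tfrac12\|u\|^2+\|d\|^2\le\delta(r)V+\mathcal E.\tag{3.3}$$

We bound $V$ in two ways. First, $(2e^{i\vartheta}-1)Su=Hy+zu+2d-f$. Since $|2e^{i\vartheta}-1|\ge1$, $\|Hy\|^2\le brW$ and $\|v\|\le\|d\|+\|Su\|$, this yields

$$V\le C(1+br)W+\mathcal E.$$

Next, the second equation of (3.1) gives $\Re(e^{-i\vartheta}u^*d)=\frac r2\cos2\vartheta\,\|v\|^2+\mathcal E$. Hence $r\|v\|^2\le4\|u\|\|d\|+\mathcal E$. From $\Re(e^{-i\vartheta}u^*y)=\cos\vartheta\,\|u\|^2$ we get $\|y\|\ge\cos\vartheta\,\|u\|$, and so

$$W\ge\frac{a+r}{2r}\|u\|^2+\|d\|^2\ge\sqrt{\frac{a+r}r}\,\|u\|\|d\|.$$

It follows that

$$V\le3\|v\|^2+2\|d\|^2\le\Big(2+\frac{12}{\sqrt{r(a+r)}}\Big)W+\mathcal E.$$

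For small $\delta_0$, the two bounds imply $\delta(r)V\le W/2+\mathcal E$. Then (3.3) gives $W\le\mathcal E$, and hence $V\le\mathcal E$. Finally $1\le2W+V\le\mathcal E$. □

The next two lemmas produce spectrum. Put $c_0=\min\{c,2\}$ and

$$\epsilon(r)=\max\Big\{\frac2{br},\ \frac{\sqrt{ar}}{c_0},\ \frac r{c_0}\Big\}.$$

**Lemma 3.2.** There is an absolute constant $C_1\ge20$ with the following properties.

(i) If $c\le2$ and $\max\{0,\cos\vartheta\}\le c-C_1\epsilon(r)$, then $z\in\Sigma$.

(ii) If $c>1$ and $C_1\epsilon(r)\le c_0-1$, then $\Sigma$ contains the circle $|z|=r$. All its points arise from one real $2\times2$ matrix $H+S$ by varying a unit vector $Q\in\mathbb C^2$. For this matrix, $\|T(1)^{-1}\|\le\sqrt{\epsilon(r)}/2$.

*Proof.* Write $\epsilon=\epsilon(r)$. Either hypothesis gives $\epsilon\le1/10$. For $\lambda\in[0,2]$, set

$$t=2c_0\sqrt\epsilon,\qquad \sigma=\frac tr,\qquad h_1=\frac{(\lambda+\epsilon)t^2}r,\qquad h_2=\frac1{\epsilon r},$$

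$$H=\begin{pmatrix}h_1&0\\0&h_2\end{pmatrix},\qquad S=\begin{pmatrix}0&\sigma\\-\sigma&0\end{pmatrix}.$$

Then $a\le h_1\le h_2\le b/2$ and $\sigma^2\le h_1h_2$. Thus $H+S^*H^{-1}S\preceq2H\preceq bI$, and the block belongs to the class.

Let $\tau=c_0^2/c^2$. For a unit vector $Q$ we have $\tau\det\mathcal F(z)=Q^*XQ$, where

$$X=\tau z\det T(z)\,I+4c_0^2\begin{pmatrix}h_2+z&-\sigma(1+zh_1)\\\sigma(1+zh_2)&h_1+z\end{pmatrix}.$$

We must show that the numerical range of $X$ contains zero. This property is unchanged on passing to $X'=h_2^{-1}D_0XD_0$, where $D_0=\operatorname{diag}(1/(2c_0),1/t)$.

Since $r\le c_0\epsilon$, we have

$$h_2+z=h_2(1+O(\epsilon)),\qquad 1+zh_2=zh_2(1+O(\epsilon)),$$

$$1+zh_1=1+O(\epsilon),\qquad h_1+z=\frac{t^2}r(\lambda+O(\epsilon)).$$

Hence $z\det T(z)=h_2t^2(\lambda e^{i\vartheta}+e^{2i\vartheta}+O(\epsilon))$. For a suitable absolute constant $C_1$, this gives

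$$\|X'-X_0\|\le C_1\epsilon,\qquad X_0=\begin{pmatrix}1&0\\2c_0e^{i\vartheta}&\tau(\lambda e^{i\vartheta}+e^{2i\vartheta})\end{pmatrix}.$$

By the elliptical range theorem [16, Section 1.3], the numerical range of $X_0$ is a filled ellipse with center $\frac12\operatorname{tr}X_0$ and minor semiaxis $c_0$. Suppose that

$$\tfrac12|\operatorname{tr}X_0|\le c_0-C_1\epsilon.\tag{3.4}$$

Then this ellipse contains the disk of radius $C_1\epsilon$ about zero. The numerical range of $X'$ therefore has a nonnegative support function. Being convex, it contains zero.

In (i), $\tau=1$ and $\frac12|\operatorname{tr}X_0|=|\cos\vartheta+\lambda/2|$, so $\lambda=2\max\{0,-\cos\vartheta\}$ gives (3.4). In (ii), take $\lambda=0$, for which $\frac12|\operatorname{tr}X_0|\le1$. Finally, $T(1)=(I+H)(I+S)$ gives $\|T(1)^{-1}\|\le1/\sigma\le\sqrt\epsilon/2$. □

**Lemma 3.3.** Let $\gamma\in\{0,4c^2\}$ satisfy $\gamma\le1/16$. Let $0<r\le1/4$ and put $w=r+\gamma/r$. If $\cos\vartheta\le-40(a/w+w/b)$, then $z\in\Sigma$.

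*Proof.* Take scalars $H=h$ and $S=is$. Use no constraint if $\gamma=0$, and $Q=1$ otherwise. Then $\mathcal F(z)$ is singular if

$$is=-\frac{h+z+\gamma/z}{1+zh}.$$

Put $x=-\cos\vartheta$. The right side is purely imaginary when

$$h(1+r^2+\gamma\cos2\vartheta)-x(w+rh^2)=0.$$

Since $rw\le1/8$, this expression is negative at $h=xw/2$ and positive at $h=2xw$. At a root between these values, $rh\le1/4$ and $|s|\le4w$. Thus $h\ge xw/2\ge a$ and $h+s^2/h\le40w/x\le b$. □

**Remark 3.1.** In [6] the eigenvalues of $\mathcal P^{-1}\mathcal A$ are written as $2\theta/(\theta+2)$, so $\theta=-2z$. For $\alpha\beta\ge1$, identity (3.2) with $f=g=0$ shows that every problem satisfies

$$\Re\theta>-|\theta|/\sqrt{\alpha\beta}.$$

The constant is best possible by Lemma 3.2, because $\epsilon(r)$ can be made arbitrarily small by enlarging the class. For any $\alpha,\beta$, that lemma also gives arcs of arbitrarily small radius with a fixed opening greater than $\pi$. A direct sum then has zero in the convex hull of its spectrum.

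## 4. Convergence analysis of the preconditioned GMRES method

Define

$$\nu(x)=\frac\pi{2\arccos x},\qquad -\tfrac12\le x<1.$$

This function is smooth and increasing. It satisfies $\nu(x)\ge1-|x|$ for $x\le0$, $\nu(x)\ge1+2x/\pi$ for $x\ge0$, and $\nu(1-x)\ge x^{-1/2}$ for $0<x\le1$.

**Lemma 4.1.** Let $c\le1$. Let $\Omega$ be a piecewise smooth Jordan domain that contains $0$ and $1$ and whose closure is covered by the regions of Lemma 3.1. If $G$ is the Green function of $\Omega$ with pole at $1$, then $N\le1/G(0)$.

*Proof.* By (2.3), the curve $\Gamma=\eta(\partial\Omega)$ encloses the spectrum of $\mathcal K$, and the origin lies outside it. Cauchy's formula and Lemma 3.1 give

$$\|p(\mathcal K)\|\le\Pi^C\max_\Gamma|p|\int_{\partial\Omega}\frac{|dz|}{|z-1|}.\tag{4.1}$$

The $k$th root of $\min\{\max_\Gamma|p|:\deg p\le k,\ p(0)=1\}$ tends to $e^{-g(0)}$, where $g$ is the Green function of the exterior of $\Gamma$ with pole at infinity [13]. By conformal invariance, $g(0)=G(0)$. For real data, replacing the coefficients of $p$ by their real parts cannot increase the residual. □

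Call a function $\chi:[r',r'']\to[-\frac12,1)$ *admissible* if $0<r'<r''\le\frac12$ and the interval splits into finitely many closed intervals on each of which $\chi$ is continuous and

$$\cos\vartheta\le\chi(r)\quad\Longrightarrow\quad re^{i\vartheta}\in\Sigma .$$

At a junction we use the larger of the two values.

**Lemma 4.2.** If $\chi$ is admissible, then

$$N\gtrsim\exp\int_{r'}^{r''}\nu(\chi(r))\,\frac{dr}r .$$

*Proof.* We may assume $1\notin\Sigma$. By (2.4) and the minimax theorem, each finite subset of $\Sigma$ admits $p\in\pi_k$ with $|p\circ\eta|\le\rho_k$ on it. These sets of polynomials are compact once the subset has more than $k$ points. Hence one $p\in\pi_k$ satisfies this bound on all of $\Sigma$.

Consider the Jordan domain

$$\Omega=\{|z|<r'\}\cup\{r'\le r<r'':\cos\vartheta>\chi(r)\}.$$

Its boundary lies in $\Sigma$, apart from an arc $E$ of $|z|=r''$. The polynomial $(z-1)^kp(\eta(z))$ has degree at most $k$. It is bounded by $(3/2)^k\rho_k$ on the third of that circle where $\cos\vartheta\le-\frac12$. The Bernstein–Walsh inequality, which is invariant under scaling, therefore gives $|p\circ\eta|\le e^{Ck}\rho_k$ on $E$.

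We use the Ahlfors–Beurling estimate [17, Section IV.6]. If, for $r'<r<r''$, an arc of $|z|=r$ of angle $\Theta(r)$ separates $0$ from $E$ in $\Omega$, then the harmonic measure $\omega$ of $E$ at $0$ satisfies

$$\omega\le\frac8\pi\exp\Big(-\pi\int_{r'}^{r''}\frac{dr}{r\Theta(r)}\Big).$$

Here $\Theta=2\arccos\chi$. Subharmonicity gives $0=\log|p(0)|\le\log\rho_k+Ck\omega$. Thus $N\ge1/(C\omega)$. □

Put $K=1000$. Lemma 3.3 supplies two admissible functions:

$$\chi_1=-40\Big(\frac ar+\frac rb\Big)\quad\text{on }I_1=\Big[Ka,\ \frac{\min\{1,b\}}K\Big],$$

$$\chi_2=-200\Big(\frac{ar}{c^2}+\frac{c^2}{br}\Big)\quad\text{on }I_2=\Big[\frac{Kc^2}b,\ \min\Big\{c,\frac{c^2}{Ka}\Big\}\Big],\quad\text{if }c\le\frac1K.$$

For the second we used $4c^2/r\le w\le5c^2/r$. Both satisfy $\int|\chi_j|\,dr/r\le1$. Hence **any subinterval $[r',r'']$ of $I_1$ or $I_2$ contributes at least $\log(r''/r')-1$ to the integral in Lemma 4.2.** In particular,

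$$N\gtrsim\frac{\min\{1,b\}}a\quad\text{whenever this ratio exceeds }K^2.\tag{4.2}$$

We also write $\Lambda=\min\{b,\kappa\}$.

**Theorem 4.1.** Let $\alpha,\beta>0$.

(i) If $\alpha\beta\ge1$, then $\mathcal P$ is always nonsingular, and $N<\infty$ for all $0<\mu\le L$.

(ii) Let $\alpha\beta<1$, and let $\min\{2L/\alpha,\kappa\}$ exceed a constant depending only on $\alpha\beta$. For every $k$ there are a problem in $\mathcal C(\mu,L)$ with $n\le8k+4$ and an initial residual for which GMRES makes no progress in $k$ steps. Its matrix $A$ is a direct sum of copies of one $2\times2$ matrix independent of $k$. The condition numbers of $\mathcal A$ and $\mathcal P$ are bounded independently of $k$.

*Proof.* (i) Lemma 3.1(iii) covers $z=1$. Apply Lemma 4.1 to the union of the disk $|z|<r_0$ and a sufficiently thin sector of radius $2$ about the positive axis. The sector is covered by case (iii) if $c<1$, and by case (iv) if $c=1$.

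(ii) Since $c_0>1$, for $\Lambda\ge1$ we have

$$r=\sqrt\Lambda/b\quad\Longrightarrow\quad r\le\Lambda^{-1/2},\qquad\epsilon(r)\le2\Lambda^{-1/4}.\tag{4.3}$$

For large $\Lambda$, Lemma 3.2(ii) applies, and its block satisfies $4c^2\|T(1)^{-1}\|<1$. Hence $\mathcal F(1)$ is nonsingular for every unit vector $Q\in\mathbb C^2$. So is $\mathcal F(0)$. By compactness, both matrices and their inverses are bounded uniformly in $Q$.

The functions $\eta,\eta^2,\dots,\eta^k$ have mean zero on $|z|=r$. By Carathéodory's theorem, there are at most $2k+1$ points $z_j$ on this circle and convex weights $w_j$ such that $\sum_jw_j\eta(z_j)^l=0$ for $1\le l\le k$. For each $p\in\pi_k$ we then have $\sum_jw_jp(\eta(z_j))=1$. By the Cauchy–Schwarz inequality, (2.4) equals one. Each complex block contributes two copies of the real $2\times2$ matrix, so $n\le8k+4$. □

**Theorem 4.2.** Fix the product $\alpha\beta\ge1$. Suppose that $2\mu\le\alpha\le2L$ and that $\kappa$ exceeds a constant depending only on $\alpha\beta$.

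(i) If $\alpha\beta>1$, then, with constants depending only on $\alpha\beta$,

$$N\asymp\Big(\frac L\alpha\Big)^{\nu-1}\max\Big\{\frac L\alpha,\frac\alpha\mu\Big\},\qquad\nu=\frac{\pi}{2\arccos(1/\sqrt{\alpha\beta})}.$$

(ii) If $\alpha\beta=1$, then

$$\log N\asymp\min\big\{\kappa^{1/6},(L/\alpha)^{1/4}\big\}+\log\kappa .$$

*Proof.* The hypothesis on $\alpha$ means $a\le1\le b$.

*Upper bound in (i).* Let $\Omega$ be the interior of the union of regions (i)–(iii) of Lemma 3.1, and let $G$ be as in Lemma 4.1.

For $s\ge1$, consider the sector $|z|<R$, $|\vartheta|<\pi/(2s)$. Map it to a half-disk by $w=(z/R)^s$, and put $w_0=2^{-s}$. At a point $z=x\in(0,R/2)$, its Green function with pole $R/2$ equals

$$2\operatorname{artanh}(w/w_0)-2\operatorname{artanh}(ww_0)\ge w/w_0=(2x/R)^s.\tag{4.4}$$

Taking $R=2$ and $s=\nu$ gives $G(x_1)\ge x_1^\nu$ at $x_1=1/(4b)$. By Harnack's inequality, $G\ge x_1^\nu/3$ on the circle $|z-x_1|=\frac12x_1\sqrt{1-c^2}$.

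Let $G_1$ be the Green function of the half-disk (ii) with pole $x_1$. On this circle $G_1\le\log(5/\sqrt{1-c^2})$, by comparison with the half-plane. The maximum principle gives $G\gtrsim b^{-\nu}G_1$ in the part of the half-disk outside the circle. By (4.4), $G_1(r_0/2)\ge2br_0$. Harnack's inequality in the disk (i) gives $G(0)\ge G(r_0/2)/3$. Thus

$$N\le\frac1{G(0)}\lesssim b^{\nu(c)-1}\max\Big\{\frac1a,\frac b{c^2}\Big\}.\tag{4.5}$$

The constant in (4.5) is uniform as long as $c$ stays away from $1$.

*Lower bound in (i).* For $r\le1$ we have $\epsilon(r)\le2/(br)+\sqrt r/c$. Choose $K_c\ge K$, depending only on $c$, so that $C_1\epsilon\le c$ on $[K_c/b,1/K_c]$. If $b\le K_c^2$, then (4.2) proves the claim for large $\kappa$.

Otherwise $\chi=c-C_1\epsilon$ is admissible on this interval, by Lemma 3.2(i). The integral of $\epsilon(r)/r$ over it is bounded in terms of $c$, and $\nu(\cdot)$ is Lipschitz on $[0,c]$. Its contribution in Lemma 4.2 is therefore at least $\nu\log b-C(c)$. If $ab<1$, append the adjacent interval $[K_ca,K_c/b]\subset I_1$. We obtain

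$$N\gtrsim b^\nu\max\{1,1/(ab)\}=b^{\nu-1}\max\{b,1/a\}.$$

*Upper bound in (ii).* Put $Y=\min\{\kappa^{1/6},b^{1/4}\}$. Let $\Omega$ be the interior of the union of regions (i) and (iv). When $r$ changes by a factor of two, $\delta(r)$ changes by a bounded factor. So $\Omega$ contains a disk of radius comparable to $x\sqrt{\delta(x)}$ about each $x\in[r_0/2,1]$.

In particular it contains a fixed disk about $1$, so $G\gtrsim1$ at a fixed point of $(\frac12,1)$. We integrate Harnack's gradient estimate from there to $r_0/2$, and again use $G(0)\ge G(r_0/2)/3$. This gives

$$\log\frac1{G(0)}\lesssim1+\int_{r_0/2}^1\min\big\{\sqrt{1+bx},\ (x(a+x))^{-1/4}\big\}\frac{dx}x .$$

Split the integral at $x_*=Y^2/b$. Either $\kappa=Y^6$ or $b=Y^4$, so $x_*(a+x_*)=Y^2/\kappa+Y^4/b^2\ge Y^{-4}$. The integral is at most $\log(2/r_0)+2Y+4Y$. Since $1/r_0\le8\kappa$, the upper bound follows.

*Lower bound in (ii).* On $[x_*,2x_*]$ we have $\epsilon\le2Y^{-2}$. For large $Y$, the constant $\chi=1-2C_1Y^{-2}$ is admissible there, and Lemma 4.2 gives $\log N\gtrsim Y$. If $b\ge\sqrt\kappa$, then $Y\ge\kappa^{1/8}$ and we are done. If $b<\sqrt\kappa$, then (4.2) gives $\log N\gtrsim\log\kappa$, which also covers bounded $Y$. □

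Increasing $\alpha\beta$ lowers the exponent in (4.5) but raises the term $b/c^2$. Balancing the two effects gives the best possible order.

**Theorem 4.3.** For all sufficiently large $\kappa$,

$$\inf_{\alpha,\beta>0}N(\mu,L;\alpha,\beta)\asymp\sqrt\kappa\,\log\kappa .$$

This order is attained by

$$\alpha=2\sqrt{\mu L}\,\log\kappa,\qquad\beta=\frac{\log\kappa}{2\sqrt{\mu L}}.\tag{4.6}$$

*Proof.* With (4.6) we have $c=1/\log\kappa$, $a=c/\sqrt\kappa$ and $b=c\sqrt\kappa$. Since $\nu(c)-1=O(c)$, the factor $b^{\nu(c)-1}$ is bounded. Thus (4.5) gives the upper bound.

Now let $\alpha,\beta$ be arbitrary. If $b\le\kappa^{2/5}$, then (4.2) gives $N\gtrsim\kappa^{3/5}$. We may therefore assume $\Lambda\ge\kappa^{2/5}$. There are four cases.

*Case 1: $c\ge2$.* By (4.3) and Lemma 3.2(ii), $\Sigma$ contains a circle about zero of radius less than one. Either some preconditioner is singular, or the stagnation argument of Theorem 4.1 applies. In both events $N=\infty$.

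*Case 2: $1/K\le c<2$.* For a large absolute constant $K'\ge K$, Lemma 3.2(i) shows that $\chi=1/(2K)$ is admissible on $[K'/b,\min\{1,1/a\}/K']$. The ratio of the endpoints is $\Lambda/K'^2$. If $ab<1$, append $[K'a,K'/b]\subset I_1$. Then

$$N\gtrsim\Lambda^{1+1/(\pi K)}\max\{1,1/(ab)\}\ge\sqrt\kappa\,\Lambda^{1/(\pi K)}\gtrsim\sqrt\kappa\log\kappa .$$

*Case 3: $c<1/K$ and $a\ge c/K$.* The ratio of the endpoints of $I_2$ is $\kappa/K^2$, so $N\gtrsim\kappa$.

*Case 4: $c<1/K$ and $a<c/K$.* Both $I_1$ and $I_2$ contain $c$. Their union is $[r',1/K]$, where

$$r'=K\min\{a,c^2/b\}\le Kc/\sqrt\kappa .$$

Hence $N\gtrsim\sqrt\kappa/c$, which suffices if $c\le1/\log\kappa$.

If $c>1/\log\kappa$, consider the subinterval $[b^{-2/3},b^{-1/3}]$. There $\epsilon\le2b^{-1/6}/c$, so $C_1\epsilon\le c/2$ for large $\kappa$. We may therefore use $\chi=c/2$ on it, and $\chi_1$ or $\chi_2$ elsewhere. This gives

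$$N\gtrsim\frac{\sqrt\kappa}c\,b^{c/(3\pi)}\ge\frac{\sqrt\kappa\log b}{3\pi}\gtrsim\sqrt\kappa\log\kappa .\qquad\square$$

**Remark 4.1.** In Theorem 4.2(i), and for the parameters (4.6), the bounds also hold after finitely many steps. The curve $\Gamma$ in (4.1) then consists of eight circular arcs or segments, so its total rotation is at most $24\pi$. On a Jordan curve of total rotation $R$, the Faber polynomials $F_k$ are bounded by $R/\pi$ [18]. Comparing $F_k$ with the $k$th power of the exterior conformal map, as in [19], gives $|F_k(0)|\ge e^{kG(0)}-25$. Using $1$ or $F_k/F_k(0)$ in (4.1), we obtain

$$e^{-k/N}\le\rho_k\le C\kappa^Ce^{-k/(CN)}\qquad(k\ge1).$$

Here $C$ depends on $\alpha\beta$ in Theorem 4.2(i) and is absolute for (4.6).

**Remark 4.2.** The logarithm in Theorem 4.3 is caused by the factored (1,1)-block. Replace that block in (1.2) by the shift-splitting block $\alpha I+2A$, and take $\alpha=2\sqrt{\mu L}$ and $\beta=1/\alpha$. The term $HS$ disappears from $T(z)$. The proof of Lemma 3.1(i)–(ii) then covers the disk $r\le r_0$ and the whole right half-disk of radius $2$. By (4.4) and Harnack's inequality, $N\le6/r_0=48\sqrt\kappa$.

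## 5. Examples

The following statements are consequences of the theorems. No numerical computation is involved.

**Example 5.1.** The shift $\alpha=2\sqrt{\mu L}$ minimizes the HSS bound of [2] when $\mu I\preceq H\preceq LI$. Table 1 shows how the cost then depends on $\beta$.

**Table 1.** Order of $N$ for $\alpha=2\sqrt{\mu L}$ and large $\kappa$.

| $\alpha\beta$ | fixed, $<1$ | $1$ | $4/3$ | $2$ | $4$ |
|---|---|---|---|---|---|
| $N$ | $\infty$ | $\exp(\Theta(\kappa^{1/8}))$ | $\kappa^{3/2}$ | $\kappa$ | $\kappa^{3/4}$ |

**Example 5.2.** Consider the convection–diffusion block of [6, Example 5.2], with fixed convection coefficient and mesh size $h$. Here $\lambda_{\min}(H)\asymp1$, $\|H\|\asymp h^{-2}$ and $\|S\|=O(h^{-1})$, so we may take $\kappa\asymp h^{-2}$. The parameters (4.6) give asymptotically $O(h^{-1}\log h^{-1})$ steps per digit for every constraint matrix.

**Example 5.3.** In [6] it is proposed to use $\alpha_{exp}=2(\|HS\|_F^2/n)^{1/4}$ with a small $\beta$. This rule does not prevent stagnation. In the scaled variables, $\alpha=\alpha_{exp}$ means $\|HS\|_F^2=n$. In Theorem 4.1(ii), each $2\times2$ block contributes at least $\sigma^2h_2^2>3$ to $F:=\|HS\|_F^2$, so $F>n$.

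Choose an integer $n'\in[F+2,F+3)$. Append one unconstrained copy of the block, with its skew part reduced so that it contributes $n'-F$. Then append unconstrained scalar blocks $h_1$ until the order is $n'$. The new problem lies in the same class and has $\alpha_{exp}=\alpha$. With the initial residual padded by zeros, GMRES still stagnates for $k$ steps.

## 6. Conclusions

The SFHSS preconditioner gives GMRES a rate independent of the dimension and the constraints on every class $\mathcal C(\mu,L)$ exactly when $\alpha\beta\ge1$. For $2\mu\le\alpha\le2L$ and fixed $\alpha\beta>1$, the worst-case cost is polynomial, with an exponent determined by $\alpha\beta$. The optimal cost has order $\sqrt\kappa\log\kappa$ and is attained with $\alpha\beta=\log^2\kappa$.

The lower bounds are worst-case statements and do not exclude fast convergence on particular flow problems with small $\beta$. All results assume that the preconditioner is applied exactly. The effect of inexact inner solves on the threshold is not treated here.
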